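# On the Assumption Needed for the Nonlearnability of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn's HMM Learning Problem asks for the set of strings that a hidden Markov model can generate, given examples generated by the model itself. Its hardness has been based on cryptography. We ask which assumption is really needed when the hypothesis may have polynomially more states than the target. The answer is exact: the problem is solvable in polynomial time if and only if RP = NP. Hardness holds for acyclic targets with linearly many states and for every polynomial bound on the hypothesis. For the converse we round an arbitrary hidden Markov model to a nondeterministic automaton that keeps most of its probability mass and rarely accepts a string of very small likelihood. The size of this automaton is polynomial and does not depend on the accuracy.

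**Keywords.** Pac-learning, hidden Markov models, positive examples, NP-hardness.

## 1 Introduction

In the learning problem of Terwijn [17], an unknown hidden Markov model (HMM) generates strings of length $n$. The learner must produce an HMM that can generate roughly the same strings. False negatives are weighed by the distribution of the target, and false positives by the uniform distribution. The main theorem of [17] states that this cannot be done in polynomial time if factoring Blum integers is hard.

That theorem is derived from the hardness of learning finite automata under the uniform distribution. The source given for the latter involves a reduction of Pitt and Warmuth [14], which repeats the input many times and so does not preserve uniformity. Daniely and Vardi [5] report that the uniform case remained open until their work, which assumes local pseudorandom generators of polynomial stretch. Learning the *distribution* of an HMM is hard if learning noisy parities is [9,13]. All of these are average-case assumptions.

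We show that RP ≠ NP suffices, even if the hypothesis may be larger than the target by any polynomial. In particular this proves the theorem of [17], since hardness of factoring implies RP ≠ NP. We also show that, once a fixed polynomial increase in size is allowed, no weaker assumption will do. For this we reduce the learning problem to the other problem stated in [17], that of maximizing the likelihood.

The closest worst-case results are those of Pitt and Warmuth [15] and of Chalermsook, Laekhanukit and Nanongkai [4] on small consistent automata. There the reduction chooses the examples freely, and the labels of all other strings are irrelevant. Likewise, in the hardness result of Abe and Warmuth [1] for training HMMs, the source is arbitrary. Our reduction has neither freedom. It must sample from a small HMM that it cannot construct, and it must defeat hypotheses that ignore the probabilities altogether. In matrix terms, it needs an arbitrarily large polynomial gap between the nonnegative rank of yes-instances and the rectangle covering number of no-instances. The NP-hardness of computing the nonnegative rank (see [16]) does not provide this.

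The converse does not follow from Occam's razor, because there are no negative examples. Rare strings cannot be told from impossible ones, and they may carry almost all of the uniform measure. In a related model, Lee, Mehrotra and Zampetakis [12] overcome this by intersecting a number of hypotheses that grows with $1/\varepsilon$. For automata, the resulting size bound is exponential in that number. Our bound does not involve $\varepsilon$.

We will use two published results. Write $\chi(G)$ and $\alpha(G)$ for the chromatic number and the independence number of a graph $G$.

**Theorem 1.** (Feige and Kilian [6]; see also [20]) *Let $0<\gamma<1/2$. If a randomized polynomial time algorithm distinguishes, with bounded error, the graphs on $g$ vertices with $\chi(G)\le g^\gamma$ from those with $\alpha(G)\le g^\gamma$, then* NP ⊆ BPP, *and hence* [10] RP = NP.

A *sunflower* is a family of sets of which any two have the same intersection, called the *kernel*.

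**Theorem 2.** (Bradač, Bucić and Sudakov [3, Theorem 2]) *For every $d$ there is a constant $c_d$ such that, for all $P\ge2$ and $V$, every family of more than $c_dV^{d-1}P^d$ subsets of size $2d-1$ of a $V$-element set contains a sunflower of $P$ sets with a kernel of size $d-1$.*

## 2 Hidden Markov Models

Let $\Sigma=\{0,1\}$ and $[k]=\{1,\dots,k\}$. Our algorithms toss coins of rational bias. We ignore the exponentially small error of simulating these by fair coins.

**Definition 1.** An HMM $M=(Q,\pi,a,b)$ has states $Q=[m]$, initial probabilities $\pi_s$, transition probabilities $a_{s,s'}$ and output probabilities $b_{s,\sigma}$. Final states, which have no transitions, are allowed. The *likelihood* of $w\in\Sigma^n$ is
$$L_w(M)=\sum_{s_1,\dots,s_n}\pi_{s_1}b_{s_1,w_1}\prod_{t=2}^n a_{s_{t-1},s_t}b_{s_t,w_t}.$$
A state sequence with a nonzero term is a *run* for $w$. For a sample $S$, put $L_S(M)=\prod_{w\in S}L_w(M)$. We identify $M$ with the set $\{w\in\Sigma^n:L_w(M)>0\}$.

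A *target* is an HMM that never stops before producing $n$ symbols, so that $\mathcal D_M(w)=L_w(M)$ is a distribution on $\Sigma^n$. It is *acyclic* if it always stops after exactly $n$ symbols.

A *layered automaton* has nodes in layers $0,\dots,n$, and edges that lead from one layer to the next and carry symbols. It accepts the strings spelled by paths from layer $0$ to layer $n$.

We record two standard facts. The first is a weighted form of the normalization in [17, Theorem 5].

**Lemma 1.** *Let a layered automaton with $k$ nodes have nonnegative edge weights, and let the weight of a path be the product of its edge weights. Let $f(w)$ be the total weight of the paths spelling $w$. If $f$ is not identically zero, there is an acyclic HMM $M$ with at most $2k$ states such that $\mathcal D_M$ is proportional to $f$.*

*Proof.* Let $\omega(v)$ be the total weight of the paths from $v$ to layer $n$, and delete the nodes with $\omega(v)=0$. The states are the pairs $(v,\sigma)$ with $v$ outside layer $0$. Such a state outputs $\sigma$, and moves to $(v',\sigma')$ with probability $\mathrm{wt}(v,\sigma',v')\,\omega(v')/\omega(v)$. Its initial probability is proportional to $\sum_u \mathrm{wt}(u,\sigma,v)\,\omega(v)$, where $u$ ranges over layer $0$. Along any run the factors $\omega$ cancel. □

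The second is a version of the sample bound of Abe and Warmuth [1]. Put $\nu=\max(m,n,2)$. Given a sample size $\ell$, call an HMM *discrete* if it has $m$ states, none of them final, and all its parameters are multiples of $1/(4n\ell\nu)$.

**Lemma 2.** (a) *Every HMM $M$ with $m$ states can be rounded to a discrete $M'$ such that $L_S(M')\ge L_S(M)/2$ for all samples $S$ of $\ell$ strings.*

(b) *Let $S$ consist of $\ell$ examples from a target $M$ with $m$ states, where $\ell$ is a suitable polynomial in $\nu,1/\eta,1/\delta$. With probability at least $1-\delta$, every discrete $M'$ with $L_S(M')\ge L_S(M)/4$ has $\mathcal D_{M'}$ within total variation distance $\eta$ of $\mathcal D_M$.*

*Proof.* (a) Give every final state a loop. Multiply all parameters by $1-1/(4n\ell)$ and round them up. Each probability vector now has sum at most $1$; add the deficit to its first entry. Every term of $L_S$ has $2n\ell$ factors, and $(1-1/(4n\ell))^{2n\ell}\ge1/2$.

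(b) If the distance exceeds $\eta$, then $\sum_w\sqrt{\mathcal D_M(w)\mathcal D_{M'}(w)}\le\sqrt{1-\eta^2}$. Markov's inequality, applied to $\sqrt{L_S(M')/L_S(M)}$, gives
$$\Pr[L_S(M')\ge L_S(M)/4]\le 2e^{-\ell\eta^2/2}.$$
There are at most $(4n\ell\nu+1)^{m^2+3m}$ discrete HMMs, so a union bound finishes the proof. □

## 3 Learning Hidden Markov Models

Both problems below come from [17], where the second has $q=p$. Let $\mathcal U$ be the uniform distribution on $\Sigma^n$.

**HMM Likelihood Problem.** Given $m$ and a sample $S$, find an HMM with $m$ states that maximizes $L_S$.

**HMM Learning Problem for $(p,q)$.** We are given $n,\varepsilon,\delta$ and independent examples from $\mathcal D_M$, where $M$ is a target with at most $p(n)$ states. Find an HMM $H$ with at most $q(n)$ states such that, with probability at least $1-\delta$,
$$\mathrm{error}(H)=\mathcal D_M(M-H)+\mathcal U(H-M)<\varepsilon .$$

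Learners may be randomized. Polynomial time means polynomial in $n,1/\varepsilon,1/\delta$.

**Theorem 3.** *Let $p$ be a polynomial with $p(n)\ge3n$. The following are equivalent.*

1. RP = NP.
2. *The HMM Learning Problem for $(p,q)$ is solvable in polynomial time for some $q=O(p^{16})$.*
3. *It is solvable in polynomial time for some polynomial $q$.*
4. *It is solvable in polynomial time for some polynomial $q$, if the targets are acyclic and the hypothesis may have $q(n)\varepsilon^{-1/5}$ states.*

*Without any assumption, the problem in 2 is solvable in polynomial time with one call to an oracle that solves the HMM Likelihood Problem to within a factor 2. In particular, polynomially many examples suffice.*

The proof rests on two auxiliary theorems, one for each direction.

### 3.1 From Graphs to Hidden Markov Models

We start with an application of dependent random choice (see [7]).

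**Lemma 3.** *Let $G$ be a graph on $[g]$ with $g\ge16$ and $\alpha(G)\le\sqrt g$. Every set $X\subseteq[g]^d$ of density at least $g^{-1/8^d}$ contains two points that are adjacent in every coordinate.*

*Proof.* We use induction on $d$. For $d=1$ the set is too large to be independent.

For $d>1$, let $X_v=\{y:(v,y)\in X\}$. Call a pair $v,v'$ *bad* if $X_v\cap X_{v'}$ has density less than $g^{-1/8^{d-1}}$. Choose $8^d/4$ independent uniform points of $[g]^{d-1}$, and let $S$ be the set of $v$ for which $X_v$ contains all of them. By convexity, $\mathbb E|S|\ge g^{3/4}$. A bad pair lies in $S$ with probability less than $g^{-2}$.

Hence for some choice, deleting one vertex from each bad pair in $S$ leaves at least $g^{3/4}-1>\sqrt g$ vertices. These contain an edge $vv'$, which is not a bad pair. Apply the induction hypothesis to $X_v\cap X_{v'}$. □

When $N$ is a power of $2$, we write the elements of $[N]$ as strings of $\log_2N$ bits, and tuples as concatenations.

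**Theorem 4.** *Fix $d\ge2$ and put $r=2d-1$. There are a constant $0<\gamma<1/2$ and a randomized polynomial time algorithm with the following properties. From a graph $G$ on $[g]$, with $g$ sufficiently large, the algorithm computes a power of two $N\ge g$ and the table of a function*
$$f:[N]^r\times[N]^r\to\{0,\dots,5d^2\},\qquad f(x,x)>0\ \text{ for all }x.$$

(a) *If $\chi(G)\le g^\gamma$, then for $n=N^5$ there is an acyclic HMM $M$ with at most $3n$ states such that $\mathcal D_M(xyz)$ is proportional to $f(x,y)$. Here $z$ ranges over all strings that bring the length up to $n$.*

(b) *If $\alpha(G)\le g^\gamma$, then with probability at least $3/4$ every subset of $[N]^r$ of size $N^d$ contains $x,y$ with $f(x,y)=0$.*

The construction uses a randomized graph product in the style of [2]. As in [4], a second product makes a fixed polynomial overhead harmless. Defining a nonnegative matrix by a polynomial of low degree is a known way to separate rank from covering number [19,11].

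*Proof.* Put
$$\theta=\frac1{2d\,8^d},\qquad h=\frac{3d^2+3}{\theta},\qquad \gamma=\frac1{2rh}.$$
Let $N$ be the least power of two with $N\ge g^{3d^2+1}$. Choose independent uniformly random maps $\varphi_1,\dots,\varphi_h:[N]\to[g]$. Call $u,u'\in[N]$ *linked* if $\varphi_j(u)$ and $\varphi_j(u')$ are adjacent in $G$ for some $j$.

For $x,y\in[N]^r$, let $\Delta_i$ be the indicator of $x_i\ne y_i$, and put $\Delta=\sum_i\Delta_i$. Let $\lambda_i$ be the indicator that $x_i$ and $y_i$ are neither equal nor linked. Define
$$f(x,y)=(\Delta-d)^2+2d\sum_{i=1}^r\lambda_i .$$
Then $0\le f\le5d^2$ and $f(x,x)=d^2$. Also, $f(x,y)=0$ exactly when $x$ and $y$ are equal in $d-1$ coordinates and linked in the other $d$.

(a) Fix a proper colouring of $G$ with at most $g^\gamma$ colours. Colour $u\in[N]$ by the list of colours of $\varphi_1(u),\dots,\varphi_h(u)$. Linked elements get different colours. The colours of the $2r$ entries of $(x,y)$ together take at most $g^{2rh\gamma}=g$ values.

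Let $\Delta'_i$ be the indicator that $x_i$ and $y_i$ have different colours. Put $\Delta'=\sum_i\Delta'_i$ and $e_i=\Delta_i-\Delta'_i$, so that $0\le e_i\le\lambda_i$. Since
$$(\Delta-d)^2-(\Delta'-d)^2=\Big(\sum_ie_i\Big)(\Delta+\Delta'-2d),$$
we have
$$f=(\Delta'-d)^2+\sum_{i,j}e_i(\Delta_j+\Delta'_j)+2d\sum_i(\lambda_i-e_i).\tag{1}$$
All $1+r^2+r$ terms are nonnegative. The first depends only on the colours. Each of the others depends on at most four entries of $(x,y)$.

For each term, build a deterministic layered automaton that reads $xy$. For the first term it stores the colours of the completed entries and the bits of the current entry. For any other term it stores the bits of the relevant entries. In either case $N^4$ nodes per layer suffice.

On the last bit of $y$, each automaton moves to a common node, along an edge whose weight is the value of its term. From that node a single chain reads an arbitrary $z$. All other weights are $1$. There are $n+O(N^4\log N)\le3n/2$ nodes in total, and by (1) the weight of $xyz$ is $f(x,y)$. Lemma 1 gives $M$.

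(b) Call $\varphi$ *spread* if, for all sets $S_1,\dots,S_h\subseteq[g]$ of size at most $g^{1-\theta}$, fewer than $g^2$ elements $u$ satisfy $\varphi_j(u)\in S_j$ for all $j$. Since $N\le g^{3d^2+2}$, the probability that $\varphi$ is not spread is at most
$$2^{gh}\big(Ng^{-\theta h}\big)^{g^2}\le2^{gh}g^{-g^2}<1/4 .$$

Assume that $\varphi$ is spread, and let $F\subseteq[N]^r$ have size $N^d$. Regard a tuple $x$ as the set $\{(i,x_i):i\in[r]\}$, and put $P=g^{3d}$. Since $P^d\le N/g$, we have $|F|>c_d(rN)^{d-1}P^d$. Theorem 2 gives a set $T\subseteq F$ of $P$ tuples that all agree in $d-1$ coordinates and are pairwise different in each of the other $d$. Number the latter coordinates $1,\dots,d$. It remains to find two members of $T$ that are linked in all of them.

For $i=0,\dots,d$ we construct indices $j_1,\dots,j_i$ and a set $X_i\subseteq[g]^i$ with $|X_i|\ge(g^{1-\theta}/h)^i$, such that for every $v\in X_i$ the class
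$$T_v=\{x\in T:\varphi_{j_k}(x_k)=v_k\text{ for all }k\le i\}$$
has at least $P/(2hg)^i$ members. For $i=0$ take the empty tuple.

Let $i<d$ and $v\in X_i$. For large $g$ we have $|T_v|\ge2g^2$. Let $S_j(v)$ be the set of vertices that equal $\varphi_j(x_{i+1})$ for at least $|T_v|/(2hg)$ members $x$ of $T_v$. At most half of the members of $T_v$ have $\varphi_j(x_{i+1})\notin S_j(v)$ for some $j$. The remaining members have at least $g^2$ distinct entries $x_{i+1}$. As $\varphi$ is spread, $|S_j(v)|>g^{1-\theta}$ for some $j$.

One index $j=j_{i+1}$ has this property for at least $|X_i|/h$ of the tuples $v$. Extending each of these by all vertices of $S_j(v)$ gives $X_{i+1}$.

The density of $X_d$ is at least $(g^{-\theta}/h)^d\ge g^{-1/8^d}$. By Lemma 3 it contains points $v,v'$ that are adjacent in every coordinate. Any $x\in T_v$ and $y\in T_{v'}$ are then linked in coordinates $1,\dots,d$, so $f(x,y)=0$. □

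### 3.2 From Likelihoods to Automata

**Theorem 5.** *Let $M$ be a target with $m$ states and rational parameters, let $\nu=\max(m,n,2)$, and let $0<\varepsilon<1$ be rational. In polynomial time one can sample a layered automaton $H$ with $O(\nu^{16})$ nodes such that:*

(a) *for every $w\in\Sigma^n$, $\ \Pr[w\in H]\le C\,2^n\mathcal D_M(w)$, where $C=O(\nu^{13}\varepsilon^{-48})$;*

(b) *with probability at least $3/4$, $\ \mathcal D_M(H)\ge1-\varepsilon$.*

The automaton has many copies of each state of $M$, and the number of copies reached on a prefix imitates the forward probability of that state. This is in the spirit of random trellis codes [18] and particle filters [8]. The copies lose track of the true state with a probability that does not depend on $\varepsilon$. We therefore add edges that restore the population, and limit their use by a counter.

*Proof.* We may give the final states loops. Add a start state $s_0=0$ with $a_{0,s}=\pi_s$, and put
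$$A_\sigma(s,s')=2a_{s,s'}b_{s',\sigma}\le 2 .$$
For a string and a state sequence, write $A_t=A_{w_t}(s_{t-1},s_t)$. Then $2^n\mathcal D_M(w)$ is the sum of $\prod_tA_t$ over the runs for $w$. Set
$$\tau=\nu^{-9},\quad B=72\nu^{12},\quad R=8nB,\quad \kappa=1+1/n,\quad W=(2/\varepsilon)^{24}.$$
Note that $nR\le576\nu^{14}\le\nu^{24}$.

*The construction.* The *trellis* has nodes $(t,s,i)$ with $i\in[R]$, where $s=0$ for $t=0$ and $s\in Q$ for $1\le t\le n$. Each edge from $(t-1,s,i)$ to $(t,s',i')$ with symbol $\sigma$ is present independently with probability $\kappa A_\sigma(s,s')/R$.

The nodes of $H$ are the trellis nodes together with a counter in $\{0,\dots,2n\}$, which is $0$ in layer $0$. Trellis edges leave the counter unchanged.

In addition, whenever $A=A_\sigma(s,s')>0$, there is a *jump* with symbol $\sigma$ from every $(t-1,s,i)$ to every $(t,s',i')$. Its *price* is $nR/A$. It increases the counter by $\lceil n\log(nR/A)/\log W\rceil$, and it is available only if the counter stays at most $2n$. Thus the jumps on any path have prices with product at most $W^2$. Conversely, at most $n$ jumps whose prices have product at most $W$ never exhaust the counter.

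The number of nodes is $O(n^2mR)=O(\nu^{16})$.

*Proof of* (a). Fix a run for $w$ and a set $J\subseteq[n]$ of jump times that the counter permits. The expected number of corresponding paths of $H$ is
$$R^{n+1}\prod_{t\notin J}\frac{\kappa A_t}{R}
=R\,\kappa^{n-|J|}n^{-|J|}\prod_{t\in J}\frac{nR}{A_t}\prod_{t=1}^nA_t
\le RW^2\kappa^{n-|J|}n^{-|J|}\prod_{t=1}^nA_t .$$
Now $\sum_J\kappa^{n-|J|}n^{-|J|}\le(1+2/n)^n\le e^2$. Summing over $J$ and over the runs proves (a) with $C=e^2RW^2$.

*Proof of* (b). We compare the trellis with a truncated forward algorithm. The *filter started at $(u,s)$* computes row vectors $\beta_u,\dots,\beta_n$ from $w_{u+1},\dots,w_n$. The vector $\beta_u$ is the indicator of $s$. Write $|\beta|$ for the sum of the entries of $\beta$, and $\mu_t=\max_{u\le k\le t}|\beta_k|$. For $t>u$, put
$$\beta'_t=\beta_{t-1}A_{w_t},\qquad
\beta_t(s')=\begin{cases}\beta'_t(s')&\text{if }\beta'_t(s')\ge\tau\mu_{t-1},\\0&\text{otherwise.}\end{cases}$$

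*Step 1: the trellis follows every filter.* Let $Z_t(s')$ be the number of nodes $(t,s',i')$ that can be reached from the $R$ nodes $(u,s,i)$ along trellis edges spelling $w_{u+1}\cdots w_t$. Call the trellis *good* if
$$Z_t(s')\ge B\beta_t(s')/\mu_t\tag{2}$$
for all starting points, all strings, and all $t$ and $s'$. We show that it is good with probability at least $3/4$.

Fix a starting point and a string. Inequality (2) holds for $t=u$. Condition on the edges up to layer $t-1$, and suppose that (2) holds at time $t-1$. Let $\beta_t(s')>0$, and put $y=B\beta_t(s')/\mu_{t-1}$. Then
$$B\tau\le y\le2B\qquad\text{and}\qquad \sum_{s''}Z_{t-1}(s'')A_{w_t}(s'',s')\ge y .$$
So $Z_t(s')$ is binomial, with mean at least
$$R\big(1-e^{-\kappa y/R}\big)\ge\kappa y\Big(1-\frac{\kappa y}{2R}\Big)\ge y\Big(1+\frac1n\Big)\Big(1-\frac1{4n}\Big)\ge y\Big(1+\frac1{2n}\Big).$$
Hence $y$ is at most $1-1/(3n)$ times the mean, and the Chernoff bound gives
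$$\Pr[Z_t(s')<y]\le e^{-B\tau/(18n^2)}\le e^{-4\nu}.$$
If $Z_t(s')\ge y$, then (2) holds for $t$ and $s'$, since $\mu_t\ge\mu_{t-1}$. There are at most $\nu^32^{\nu+1}$ choices of $u$, $s$, $s'$ and $w_{u+1}\cdots w_t$. As $\nu^32^{\nu+1}e^{-4\nu}<1/4$, the claim follows.

*Step 2: a filter rarely loses the true run.* Now let the string and the run be generated by $M$, given that $s_u=s$. The filter *loses* the run at the first time $T>u$ with $\beta_T(s_T)=0$. Put $T=\infty$ if there is no such time. By induction on $t$, for every $v\in\Sigma^{t-u}$,
$$\Pr[w_{u+1}\cdots w_t=v,\ s_t=s',\ T\ge t]=2^{-(t-u)}\beta'_t(s'),$$
where $\beta'_t$ is computed from $v$. The same identity holds with $T>t$ and $\beta_t$.

It follows that $|\beta_k|$ has average at most $1$ over uniform strings, so $\mu_{t-1}$ has average at most $n$. Summing the identity over $v$ and over the discarded entries gives $\Pr[T=t]\le m\tau n$. Therefore
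$$\Pr[T<\infty]\le mn^2\tau\le\nu^{-6}.$$

A step with weight $A$ has probability $A/2$, and at most $2m$ steps are possible from any state. So $\mathbb E[1/A_t]\le m$, and Jensen's inequality gives $\sum_{t>u}\mathbb E[A_t^{-1/12}]\le\nu^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbf 1_{T<\infty}\,(nR/A_T)^{1/24}\Big]\le\nu\sqrt{\nu^{-6}\cdot\nu^2}\le\frac12 .\tag{3}$$

*Step 3: restarting.* Start a filter at $(0,0)$. Whenever the current filter loses the run, say at time $T$, start a new one at $(T,s_T)$. Let $\Gamma$ be the product of the prices $nR/A_T$ over all these times.

The loss times are stopping times, and (3) holds for every starting point. By the Markov property, the outcomes with exactly $j$ losses contribute at most $2^{-j}$ to $\mathbb E[\Gamma^{1/24}]$. Thus $\mathbb E[\Gamma^{1/24}]\le2$, and $\Pr[\Gamma>W]\le\varepsilon$.

Suppose that the trellis is good and that $\Gamma\le W$. We claim that $H$ accepts $w$. Assume inductively that when a filter starts at $(u,s_u)$, all $R$ nodes $(u,s_u,i)$ have been reached with a common counter value. If that filter loses the run at time $T$, then $\beta_{T-1}(s_{T-1})>0$, so by (2) some node $(T-1,s_{T-1},i)$ is reached. Jumps from that node reach all nodes $(T,s_T,i')$, and the counter permits them because $\Gamma\le W$. The last filter does not lose the run, so by (2) layer $n$ is reached.

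Hence $\mathcal D_M(H)\ge1-\varepsilon$ whenever the trellis is good. □

### 3.3 Proof of Theorem 3

The implications 2 ⇒ 3 ⇒ 4 are trivial.

*4 ⇒ 1.* Choose an integer $c\ge1$ with $q(n)\le n^c$ for large $n$. Apply Theorem 4 with $d=25c+4$ to a given graph $G$, and put
$$n=N^5,\qquad\delta=1/8,\qquad\varepsilon=1/(40d^2N^{2r}).$$
For large $g$,
$$q(n)\varepsilon^{-1/5}=O\big(N^{25c+14/5}\big)\le N^{d-1}.$$

Using the table of $f$, we can generate strings $xyz$ with probability proportional to $f(x,y)$. Run the learner on such strings, and reject if it exceeds its time bound. If it returns an HMM $H$, choose one uniformly random $z$. Accept if and only if $H$ has at most $N^{d-1}$ states and
$$xyz\in H\iff f(x,y)>0\qquad\text{for all }x,y\in[N]^r.\tag{4}$$
With the forward algorithm, all of this takes time polynomial in $g$.

Suppose that $\chi(G)\le g^\gamma$. By Theorem 4(a) the examples come from a legitimate target $M$, so $\mathrm{error}(H)<\varepsilon$ with probability at least $7/8$. A prefix $xy$ with $f(x,y)>0$ has $\mathcal D_M$-probability at least $1/(5d^2N^{2r})$, and every prefix $xy$ has $\mathcal U$-probability $N^{-2r}$. Under both distributions $z$ is uniform given $xy$. So the expected number of pairs violating (4) is at most $5d^2N^{2r}\,\mathrm{error}(H)<1/8$. We accept with probability at least $3/4$.

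Suppose that $\alpha(G)\le g^\gamma$ and that we accept. For every $x$, choose a run of $H$ for $xxz$, and record the state that outputs the last bit of the first $x$. Some state is recorded for at least $N^r/N^{d-1}=N^d$ tuples. For any two of these tuples $x,y$, splicing their runs at that state gives a run for $xyz$. By (4), $f(x,y)>0$. According to Theorem 4(b), a set of tuples with this property exists with probability at most $1/4$.

Theorem 1 now gives RP = NP.

*The reduction to the Likelihood Problem.* Let $m=p(n)$; by adding unreachable states we may assume that $M$ has exactly $m$ states. Let $C\ge 1$ be the bound of Theorem 5 for accuracy $\varepsilon/8$, and put
$$k=\lceil\log_2(4/\delta)\rceil,\qquad\eta=\frac{\varepsilon\delta}{8Ck}.$$
Draw a sample $S$ as in Lemma 2(b), with confidence parameter $\delta/4$. Call the oracle on $S$, and round its answer by Lemma 2(a). This gives a discrete $M'$ with $L_S(M')\ge L_S(M)/4$. Except with probability $\delta/4$, the distribution $\mathcal D_{M'}$ is within $\eta$ of $\mathcal D_M$. Assume that it is.

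Apply Theorem 5 to $M'$ independently $k$ times, with accuracy $\varepsilon/8$. By part (a), each resulting automaton $H$ satisfies
$$\mathbb E\,[\mathcal U(H-M)]=\sum_{w\notin M}2^{-n}\Pr[w\in H]\le C\,\mathcal D_{M'}(\Sigma^n-M)\le C\eta .$$
By Markov's inequality, all $k$ automata have $\mathcal U(H-M)<\varepsilon/2$, except with probability $\delta/4$. By part (b), at least one has $\mathcal D_M(M-H)\le\varepsilon/8+\eta\le\varepsilon/4$, except with probability $\delta/4$.

Using fresh examples, estimate all $k$ values $\mathcal D_M(M-H)$ to within $\varepsilon/8$, with failure probability $\delta/4$. Choose the automaton with the least estimate. It has $\mathcal D_M(M-H)\le\varepsilon/2$, so its error is less than $\varepsilon$. Lemma 1, with all weights equal to $1$, turns it in polynomial time into an acyclic HMM with $O(p(n)^{16})$ states that generates the same strings.

*1 ⇒ 2.* By Lemma 2(a), a discrete HMM of maximum likelihood solves the Likelihood Problem to within a factor 2. Discrete HMMs and their likelihoods have polynomially many bits, so such an HMM can be found by binary search and prefix search with polynomially many NP queries. If RP = NP, these queries can be answered in randomized polynomial time with total error probability at most $\delta/2$. Use this as the oracle in the reduction above, run with $\delta/2$ in place of $\delta$. □

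Our lower bound concerns hypotheses that are HMMs, as the problem demands. It therefore complements the cryptographic results, which apply to arbitrary representations. It persists if the learner may ask membership queries, ask for likelihoods, or sample continuations of chosen prefixes, because the table of $f$ answers all such requests.

We have not optimized the exponent 16, and the converse direction makes no claim about $q=p$. We also leave open whether the factor $\varepsilon^{-1/5}$ in Theorem 3 can be replaced by an arbitrary polynomial in $1/\varepsilon$.
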